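# How Far Is node2vec from a Matrix Form? A Tight Error Bound and a Dimension Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu et al. expressed DeepWalk, LINE, and PTE as factorizations of explicit matrix formulas. For node2vec they obtained a formula in third-order tensors and left its matrix form open. We settle this question when a *matrix form* means any vertex-by-vertex matrix built from the adjacency, identity, and all-ones matrices by products, transposes, entrywise functions, and limits. For connected simple graphs on $n$ vertices, walk parameters $p,q>0$, and window size $T$, we prove the following. (1) The node2vec matrix has a matrix form on every graph if and only if $q=1$ or $T\le 2$. (2) For $T\ge 2$ and $p,q$ in a fixed compact subset of $(0,\infty)$, the best matrix form has worst-case entrywise error $\Theta((T-2)(q-1)^2)$. An explicit formula attains this rate, and the lower bound holds at maximum degree eight. (3) For fixed $T\ge5$ and $q\neq1$, there are graphs of polylogarithmic degree on which the rank-two factorization of the node2vec matrix exactly recovers a binary label carried by almost all vertices. Any embedding spanning the column space of a matrix form needs dimension $n/\operatorname{polylog} n$ to beat guessing by a constant margin. No complexity assumption is used.

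**Table 1: How well matrix forms represent node2vec.**

| Parameters | Result |
|---|---|
| $q=1$ or $T\le2$ | An exact matrix form exists on every graph |
| $T\ge3$; $p,q\in[1/\Lambda,\Lambda]$ | The optimal worst-case entrywise error is $\Theta_\Lambda((T-2)(q-1)^2)$ |
| Fixed $T\ge5$, $p$, and $q\ne1$ | Dimension $2$ for node2vec can require $n/\operatorname{polylog}n$ for matrix-form embeddings |

## 1 INTRODUCTION

Many network embedding methods sample random walks and train a skip-gram model on them. Qiu et al. [12] identified the matrices that four such methods implicitly factorize. For DeepWalk, the answer is the entrywise logarithm of
$$\frac{\operatorname{vol}(G)}{bT}\sum_{r=1}^T(D^{-1}A)^rD^{-1},$$
where $A$ is the adjacency matrix, $D$ is the degree matrix, and $b$ is the number of negative samples. This formula led to the NetMF algorithm and its scalable successors [13, 19].

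The exception is node2vec [10], whose walk remembers its previous vertex. Its closed form [12, Eq. 8] involves a stationary distribution on directed edges and powers of a transition tensor. Section 2.3 of [12] asks for a matrix form. Such a form would complete the unification, and would suggest that the walk's memory can be replaced by ordinary matrix operations.

The term is not defined in [12], so we adopt a generous meaning. A formula may combine vertex-by-vertex matrices through products, transposes, arbitrary entrywise functions, and limits. It may have any length and may be tailored to the graph. This covers inverses, PageRank, heat kernels, spectral filters, and reweighting by triangle counts. It excludes vertex identifiers, random sketches, and matrices indexed by edges, the last of which would simply restate the tensor formula.

**Contributions** First, we determine the optimal error of a matrix form up to constant factors, for $p,q$ in a fixed compact range (Theorem 2.2). The stationary distribution turns out to be a matrix form itself. The obstruction comes from two successive turns that both close a triangle. Removing this interaction gives an explicit approximation, and a bounded-degree construction shows that no formula has a better worst-case rate.

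Second, we show that the obstruction can determine the embedding (Theorem 3.1). For fixed $T\ge5$, which includes the usual $T=10$, and any fixed $q\ne1$, the second singular vector of the node2vec matrix can reveal a labeling that matrix-form embeddings miss until their dimension is nearly linear in $n$.

As in [12], we study the limiting co-occurrence matrix and its singular value decomposition (SVD). We make no claim about the dynamics of skip-gram training.

## 2 THEORETICAL ANALYSIS AND PROOFS

Throughout, $G=(V,E)$ is a connected, unweighted, simple graph with $n\ge2$ vertices. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $x_+=\max(x,0)$.

### 2.1 node2vec and Matrix Forms

**The node2vec Matrix** After the step $u\to v$, the walk chooses a neighbor $w$ of $v$. The weight of $w$ is $1/p$ if $w=u$, is $1$ if $w$ is adjacent to $u$, and is $1/q$ otherwise. Multiply all weights by $q$ and put
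$$\alpha=q/p,\qquad \delta=q-1,\qquad W=J+(\alpha-1)I+\delta A,\qquad Z=WA,\qquad B_{uv}=A_{uv}/Z_{uv}.$$
The walk then moves to $w$ with probability $A_{vw}W_{uw}/Z_{uv}$. If the edge $uv$ lies in $t_{uv}$ triangles and $v$ has degree $d_v$, then
$$Z_{uv}=\alpha+d_v-1+\delta t_{uv}.\tag{1}$$

Returns are allowed, so the chain on directed edges is irreducible. Let $X_{uv}$ be the stationary probability of $u\to v$, and let $\pi_u=\sum_vX_{uv}$. In stationarity, a walk $v_0,\dots,v_r$ has probability
$$X_{v_0v_1}\prod_{i=1}^{r-1}B_{v_{i-1}v_i}\,\omega_i,\qquad \omega_i=W_{v_{i-1}v_{i+1}}.\tag{2}$$
Let $Q_r(w,w')=\Pr(v_0=w,\ v_r=w')$. The closed form of [12], and its truncated logarithm as used by NetMF, are
$$M_{ww'}=\frac{\sum_{r=1}^T\big(Q_r(w,w')+Q_r(w',w)\big)}{2bT\,\pi_w\pi_{w'}},\qquad L_{ww'}=\log\max(M_{ww'},1).\tag{3}$$
We call $L$ the *node2vec matrix*.

**Matrix Forms** Let $\mathcal W(G)$ be the smallest linear space of real $V\times V$ matrices that contains $I,J,A$ and is closed under transposes, matrix products, and entrywise products. Its members are the *matrix forms* of $G$. This space is the coherent algebra of Weisfeiler and Leman [18].

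The other operations listed in the introduction add nothing. A linear space that contains $J$ and is closed under $\circ$ consists of all matrices constant on the cells of some partition of $V\times V$. Hence $\mathcal W(G)$ is closed under every entrywise function of any number of its members. It is closed under limits because it is finite-dimensional. It contains inverses, and spectral projectors of symmetric members, because these are polynomials in the given matrix.

**Lemma 2.1.** *The matrix $X$ is a matrix form. If every edge lying in a triangle has endpoints of equal degree, then $X_{uv}\propto A_{uv}Z_{uv}/(\alpha+d_v-1)$ and every $Q_r$ is symmetric.*

**Proof.** One step of the edge chain maps a distribution $Y$ to $\Phi(Y)=A\circ((Y\circ B)^\top W)$. This map preserves $\mathcal W(G)$, and $X$ is the Cesàro limit of its iterates started at $A/(2|E|)$.

Under the degree condition, Eq. 1 shows that $Y_{uv}=A_{uv}Z_{uv}/(\alpha+d_v-1)$ is symmetric. On each edge,
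$$\Phi(Y)_{vw}=\frac{Z_{wv}}{\alpha+d_v-1}=Y_{wv}=Y_{vw},$$
so $X\propto Y$. Moreover, $X_{uv}B_{uv}=X_{vw}B_{wv}$ for every walk $u,v,w$. Applying this identity repeatedly shows that Eq. 2 is unchanged when the walk is reversed. □

**Theorem 2.2.** *For each $\Lambda\ge1$ there are constants $c,C>0$ such that the following hold for all $p,q\in[1/\Lambda,\Lambda]$, $T\ge1$, and $b\ge1$.*

*(a) A finite formula in $A$ and $X$, depending only on $p,q,T,b$, gives on every graph a symmetric nonnegative matrix form $\widetilde M$ with the same support as $M$. On that support,*
$$|\log\widetilde M_{ww'}-\log M_{ww'}|\le C\,(T-2)_+(q-1)^2 .$$

*(b) If $T\ge3$, some non-bipartite graph of maximum degree at most eight has two vertex pairs with the following properties. Every matrix form has the same entry at both pairs, $M>1$ at both, and the two values of $\log M$ differ by at least $c\,(T-2)(q-1)^2$.*

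Truncation cannot increase the error in (a), and it does not affect the entries in (b). Both bounds therefore apply to $L$. Since $\Lambda$ is arbitrary, we obtain a complete classification.

**Corollary 2.3.** *For $p,q>0$, the node2vec matrix is a matrix form on every graph if and only if $q=1$ or $T\le2$.*

### 2.2 The Upper Bound

Fix nonnegative matrix forms $E_1,\dots,E_r$ supported on edges. For a function $\varphi$ on walks of length $r$, define the matrix
$$\langle\varphi\rangle_{ww'}=\sum_{w=v_0,\,v_1,\dots,\,v_r=w'}\varphi(v_0,\dots,v_r)\prod_{i=1}^r(E_i)_{v_{i-1}v_i}.$$
Let $\rho_i=I_{v_{i-1}v_{i+1}}$ indicate a return and $\tau_i=A_{v_{i-1}v_{i+1}}$ indicate a triangle. Then
$$\omega_i=1+(\alpha-1)\rho_i+\delta\tau_i.$$
Expanding $\prod_i\omega_i$ gives monomials, which we view as words of length $r-1$ in the letters $1,\rho,\tau$. Call a word *separated* if a letter $1$ occurs between any two letters $\tau$.

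**Lemma 2.4.** *If $\varphi$ is a separated word, then $\langle\varphi\rangle$ is a matrix form.*

**Proof.** A letter $1$ in position $i$ splits the sum at $v_i$ into a matrix product. It therefore suffices to treat the words $\rho^k$ and $\rho^j\tau\rho^k$ with $j,k\ge0$.

A walk contributing to $\rho^k$ oscillates on an edge $xy$. Its weight is $U_{xy}$, where $U$ is an entrywise product of matrices $E_i$ and their transposes. The sum is $U$ or $I\circ(UJ)$, according to parity.

A walk contributing to $\rho^j\tau\rho^k$ oscillates on an edge $xy$ and then on an edge $yz$. Its weight is $U_{xy}U'_{yz}A_{xz}$ for two such entrywise products $U,U'$. Parity determines which of the variables $x,y,z$ are its endpoints. Summing out any one variable multiplies two of the three matrices and takes the entrywise product with the third, up to transposes. If both endpoints are the same variable, we then apply $Y\mapsto I\circ(YJ)$. □

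The shortest word not covered is $\tau\tau$. The next lemma shows that separated words nevertheless approximate the weight of every individual walk.

**Lemma 2.5.** *Let $p,q\in[1/\Lambda,\Lambda]$. There is a linear combination $\widetilde\varphi$ of separated words that is positive on every walk and satisfies*
$$\Big|\log\widetilde\varphi-\log\prod_{i=1}^{r-1}\omega_i\Big|\le C_1(r-2)_+\delta^2,$$
*where $C_1$ depends only on $\Lambda$.*

**Proof.** See Appendix, where $\widetilde\varphi$ is constructed explicitly. □

**Proof of Theorem 2.2(a).** We have $Q_1=X$. For $r\ge2$, Eq. 2 gives $Q_r=\langle\prod_i\omega_i\rangle$ with
$$E_1=X\circ B,\qquad E_2=\dots=E_{r-1}=B,\qquad E_r=A.$$
Define $\widetilde M$ by replacing each such $Q_r$ with $\langle\widetilde\varphi\rangle$ in Eq. 3. It is a matrix form by Lemmas 2.1 and 2.4. All walk weights are nonnegative, so the multiplicative bound of Lemma 2.5 survives summation. □

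**Remark 1.** When $p=q$ and $|q-1|\le1/8$, the construction is a three-term recurrence. Set $Y_0=I$, $Y_1=E_1$, and
$$Y_k=Y_{k-1}E_k+\delta\,Y_{k-2}\big(A\circ(E_{k-1}E_k)\big).$$
Using $Y_r$ in place of $Q_r$ gives error at most $5(T-2)_+(q-1)^2$.

### 2.3 The Lower Bound

**Illustrative Example: The Shrikhande Graph** Let $\Gamma$ be the Cayley graph of $\mathbb Z_4^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$ [16]. It is 6-regular, and any two distinct vertices have exactly two common neighbors. Thus $A_\Gamma^2=4I+2J$ and
$$\mathcal W(\Gamma)=\operatorname{span}\{I,A_\Gamma,J\}.$$
In particular, a matrix form takes a single value on all pairs of distinct non-adjacent vertices.

Consider $z^+=(1,3)$ and $z^-=(2,0)$, neither of which is adjacent to $0$. The common neighbors of $0$ and $z^+$ are $(1,0)$ and $(0,3)$, which are adjacent. Those of $0$ and $z^-$ are $(1,0)$ and $(3,0)$, which are not.

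Let $R_k=\langle\prod_i\omega_i\rangle$ for walks of length $k$ in $\Gamma$, with every $E_i=A_\Gamma$. There are twelve walks of length three from $0$ to either target, and none contains a return. Each of $\tau_1,\tau_2$ equals one on four of them. Both equal one on two walks to $z^+$ and on no walk to $z^-$. Hence
$$R_3(0,z^-)=4+8q,\qquad R_3(0,z^+)=4+8q+2\delta^2.\tag{4}$$
This already rules out an exact matrix form at $T=3$ when $q\ne1$. To make the error grow with $T$, we force the walk to cross many copies of $\Gamma$.

**The Layered Graph** We use a lamplighter-type product. Choose integers $m,s\ge1$ and $\ell\ge m-1$ with
$$T=\ell+2m+s,$$
and a large integer $\ell'>T$. The vertices are the pairs $(i,x)$, with *layer* $i\in\{0,\dots,\ell'\}$ and $x=(x_0,\dots,x_{m-1})\in(\mathbb Z_4^2)^m$. There are two kinds of edges:

- *Vertical edges* join $(i,x)$ to $(i+1,x)$.
- In each layer $i<m$, *horizontal edges* change $x_i$ along an edge of $\Gamma$ and fix the other coordinates.

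The graph is connected, contains triangles, and has maximum degree at most eight. Horizontal edges lie in two triangles and vertical edges in none, so the degree condition of Lemma 2.1 holds.

Let $w=(0,0)$ and $w^\pm=(\ell,(z^\pm,\dots,z^\pm))$. The space
$$\mathbb R^{(\ell'+1)\times(\ell'+1)}\otimes\mathcal W(\Gamma)^{\otimes m}$$
contains $I,J,A$ and is closed under transposes and both products. It therefore contains all matrix forms. Each of its members has equal entries at $(w,w^+)$ and $(w,w^-)$.

**Itineraries** The *itinerary* of a walk is its sequence of layers. Let $k_i$ be its number of horizontal steps in layer $i<m$. The itineraries of walks of length at most $T$ from $w$ to either target are the same. They run from layer $0$ to layer $\ell$, have every $k_i\ge2$, and satisfy
$$\sum_{i<m}(k_i-2)+2\cdot\#\{\text{downward steps}\}\le s.\tag{5}$$
Let $P^\pm(\iota)$ be the total probability of the walks from $w$ to $w^\pm$ with itinerary $\iota$. Let $u(\iota)$ count the layers that have exactly three horizontal steps, all consecutive.

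In Eq. 2, the factors $X$ and $B$ depend only on the itinerary. So does $\omega_j$, unless both steps at that turn are horizontal. Consequently, $P^\pm(\iota)$ is a common factor times
$$\prod_{i<m}\big(R_{k_{i1}}R_{k_{i2}}\cdots\big)(0,z^\pm),$$
where $k_{i1},k_{i2},\dots$ are the lengths of the maximal horizontal runs in layer $i$.

We compare the two products layer by layer:

- If all runs have length at most two, the factors agree, because $R_1,R_2\in\mathcal W(\Gamma)$.
- A layer counted by $u$ has log-ratio at least $c_1\delta^2$ by Eq. 4, where $c_1>0$ depends only on $\Lambda$.
- Every remaining layer has $k_i\ge4$. By Lemmas 2.4 and 2.5, its matrix is entrywise within a factor $e^{C_1(k_i-2)\delta^2}$ of a member of $\mathcal W(\Gamma)$. Its log-ratio is therefore at least $-2C_1(k_i-2)\delta^2$.

Together with Eq. 5, this gives
$$\log\frac{P^+(\iota)}{P^-(\iota)}\ge\delta^2\big(c_1u-2C_1(s-u)\big).\tag{6}$$
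When $s$ is a small fraction of $T$, almost all spare steps are spent on layers counted by $u$.

**Lemma 2.6.** *For every $\gamma\in(0,1/2]$ there is $\eta\in(0,1/8]$, depending only on $\gamma$ and $\Lambda$, with the following property. Let $T\ge1/\eta$, $m=\lfloor T/4\rfloor$, and $s=\lfloor\eta T\rfloor$. If $\iota$ is drawn with probability proportional to $P^-(\iota)$, then $\mathbb E[s-u]\le8\gamma s$.*

**Proof.** See Appendix. □

**Proof of Theorem 2.2(b).** Each $Q_r$ is symmetric and $\pi_{w^+}=\pi_{w^-}$. Jensen's inequality gives
$$\log\frac{M_{ww^+}}{M_{ww^-}}=\log\mathbb E\,\frac{P^+(\iota)}{P^-(\iota)}\ge\mathbb E\log\frac{P^+(\iota)}{P^-(\iota)}.$$
Choose $\gamma$ with $8\gamma(c_1+2C_1)\le c_1/2$, and take $\eta$ from Lemma 2.6. For $T\ge1/\eta$, Eq. 6 bounds the right side below by $c_1\delta^2s/2\ge c_1\eta\,\delta^2T/4$.

For $3\le T<1/\eta$, take $m=s=1$. There are then just two itineraries, with $k_0=2$ and $k_0=3$. Their weights are within a factor depending only on $\Lambda$. Their log-ratios are $0$ and at least $c_1\delta^2$, respectively. The right side is thus $\Omega_\Lambda(\delta^2)$, which suffices because $T$ is bounded.

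Finally, these estimates do not depend on $\ell'$. Increasing $\ell'$ changes the relevant probabilities only through the normalizing constant of $X$. By Eq. 3, both $M_{ww^\pm}$ tend to infinity, so both exceed one for large $\ell'$. □

## 3 EMBEDDINGS BEYOND MATRIX FORMS

A few inaccurate entries need not harm a low-rank factorization. We now construct networks in which the term that matrix forms miss supplies a leading singular vector.

A *matrix-form embedding of dimension $d$* is an $n\times d$ matrix whose column space equals that of some matrix form. This includes the NetMF output $U_d\sqrt{\Sigma_d}$ for any matrix form $F$ with singular values $\sigma_d(F)>\sigma_{d+1}(F)$, since $U_dU_d^\top$ is then a spectral projector of $FF^\top$. Some convention on ties is necessary, because arbitrary tie-breaking for $F=I$ can produce any subspace. Part (c) below treats random tie-breaking.

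**Theorem 3.1.** *Fix $T\ge5$. For every large odd $N$ there is a connected non-bipartite graph with $n=N(\log N)^{O(1)}$ vertices and maximum degree $(\log N)^{O(1)}$. A $1-o(1)$ fraction of its vertices are leaves. The leaves carry a balanced $\pm1$ labeling $y$, extended by zero elsewhere, with the following properties.*

*(a) Fix any $p,q>0$ with $q\ne1$, and any $b\ge1$. As $N\to\infty$, we have $\sigma_3(L)=o(\sigma_2(L))$ and $\sigma_2(L)=o(\sigma_1(L))$. For large $N$, the second singular vector of $L$, restricted to the leaves, is a nonzero multiple of $y$.*

*(b) For every matrix-form embedding of dimension $d$, any function of a leaf's embedding vector predicts $y$ correctly on at most a fraction $\frac12+\frac d{2N}$ of the leaves.*

*(c) Let $\Pi$ project onto the top $d$ left singular vectors of any matrix form. If there is a tie at the cutoff, choose a uniformly random subspace of the required dimension in the tied singular space. Then $\mathbb E\|\Pi y\|^2\le(d/N)\|y\|^2$.*

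### 3.1 Construction

**The Base Graph** Put $\Delta=\lceil\log^4N\rceil$ and $K=\Delta^{2T}$. Choose a set $S\subset\mathbb Z_N$ of size $\Delta$, disjoint from $-S$, such that the adjacency matrix $A_0$ of the circulant graph generated by $S\cup-S$ satisfies
$$\|A_0-(2\Delta/N)J\|_2\le4\sqrt{\Delta\log N}.\tag{7}$$
Independent uniform generators work, as in [1]. A collision up to sign, or a zero generator, has probability $O(\Delta^2/N)$. Each nontrivial eigenvalue is a sum of $\Delta$ independent mean-zero variables in $[-2,2]$. By Hoeffding's inequality, it violates the bound with probability at most $2N^{-2}$.

Call $e=(i,j)$ an *arc* if $j-i\in S$.

**The Fibers** The network is a union of *fibers*, each a copy of $\mathbb F_2^2$. In each fiber, we give names to the two coordinates and to their sum. To *join* two fibers means to connect the pairs of vertices that agree on all common names. This is the gadget language of Cai, Fürer, and Immerman [5], in the form used in [7, 8].

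1. For each $i\in\mathbb Z_N$, create a *hub* $H_i$ with coordinates $\mathsf a_i,\mathsf b_i$ and sum $\mathsf h_i$.
2. Join $K$ copies of $H_i$, with the same names, to $H_i$. Their vertices are the leaves. Give each the label $y=(-1)^{\mathsf h_i}$.
3. For each arc $e=(i,j)$, create a path of $T-5$ further copies of $H_i$, joined consecutively starting from $H_i$. Call its last fiber the *port* of $e$. When $T=5$, the port is $H_i$.
4. For the same arc, create $U_e$ with coordinates $\mathsf a_i,\mathsf a_j$ and $U'_e$ with coordinates $\mathsf b_i,\mathsf b_j$. In both, name the sum $\mathsf c_e$. Join $U_e$ to $U'_e$, and join each of them to the port and to $H_j$.

The graph has $n=4N(1+K+(T-3)\Delta)$ vertices, of which $4NK$ are leaves. Its maximum degree is $K+O(\Delta)$, and it contains triangles. It is connected: the base graph is connected by Eq. 7, and each arc into $j$ connects the four vertices of $H_j$.

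### 3.2 What Matrix Forms See

For a fiber $f$ with a name $z$, let $\chi_{f,z}$ be the vector equal to $(-1)^z$ on $f$ and zero elsewhere. Give every fiber an additional name $0$, with $\chi_{f,0}$ its indicator. These vectors form an orthogonal basis of $\mathbb R^V$. Let $\mathcal V_z$ be the span of those with name $z$.

**Lemma 3.2.** *Every matrix form maps each $\mathcal V_z$ into itself.*

**Proof.** The matrices with this property form the space $\mathcal A=\operatorname{span}\{\chi_{f,z}\chi_{g,z}^\top\}$. It contains $I$ and $J$, and it is closed under products and transposes.

Two fibers either share at most one nonzero name or have the same three names with the same meanings. In both cases, the matrices $\chi_{f,z}\chi_{g,z}^\top$, over the common names $z$ of $f$ and $g$, are closed under entrywise products. Thus so is $\mathcal A$.

For joined fibers $f,g$, the corresponding block of $A$ is the average of these matrices over the common names, including $0$. Hence $A\in\mathcal A$, and $\mathcal W(G)\subseteq\mathcal A$. □

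**Proof of Theorem 3.1(b) and (c).** By Lemma 3.2, the column space of a matrix form is the direct sum of its intersections with the spaces $\mathcal V_z$. If its dimension is at most $d$, at most $d$ of these intersections are nonzero. So for at least $N-d$ indices $i$, it is orthogonal to $\mathcal V_{\mathsf a_i}$, $\mathcal V_{\mathsf b_i}$, and $\mathcal V_{\mathsf h_i}$.

At each such hub, the four vertices of every leaf fiber receive the same embedding vector. Two have label $+1$ and two have label $-1$. This proves (b).

For (c), the matrix $P=\mathbb E\,\Pi$ is a linear combination of spectral projectors. It is therefore a matrix form, and it is positive semidefinite with trace $d$. Write $y=\sum_iy^{(i)}$, where $y^{(i)}\in\mathcal V_{\mathsf h_i}$ and $\|y^{(i)}\|^2=\|y\|^2/N$. Then
$$y^\top Py=\sum_i(y^{(i)})^\top Py^{(i)}\le\frac{\|y\|^2}N\sum_i\operatorname{tr}\big(P|_{\mathcal V_{\mathsf h_i}}\big)\le\frac dN\|y\|^2.\qquad\square$$

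### 3.3 What node2vec Sees

Here asymptotic constants may depend on $p,q,T,b$. We use three kinds of automorphisms:

- Rotations of $\mathbb Z_N$.
- Permutations of leaves with a common neighbor.
- For $\xi,\xi'\in\mathbb F_2$, the map adding $\xi$ to every $\mathsf a$-coordinate and $\xi'$ to every $\mathsf b$-coordinate.

They generate a group that is transitive on the leaves and maps $y$ to $\pm y$. In particular, all leaves have the same stationary probability.

**Lemma 3.3.** *For large $N$, every entry of $L$ is $O(\log N)$. If $w,w'$ are leaves at distinct hubs $i,j$, then*
$$L_{ww'}=(A_0)_{ij}\Big(\lambda+\frac\theta2\,y_wy_{w'}\Big),\qquad\theta=\log\Big(1+\frac{(q-1)^2}{\alpha+3+4q}\Big),$$
*where $\lambda=\Theta(\log N)$ does not depend on the pair.*

**Proof.** *Size of the entries.* Every allowed transition has probability at least $(\log N)^{-O(1)}$. Some vertex has stationary probability at least $1/n$, and every vertex is within distance $T$ of a leaf. Following a short walk from that vertex to a leaf, and then from a leaf to any given vertex, shows that
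$$\min_v\pi_v\ge n^{-1}(\log N)^{-O(1)}.$$
Since $M_{ww'}\le1/(b\min_v\pi_v)$, the first claim follows.

*Possible routes.* Crossing an arc takes at least $T-3$ steps. A walk of length at most $T$ between leaves has at most $T-2$ steps between its first and last hub. As $T-2<2(T-3)$, the entry vanishes unless $i$ and $j$ are adjacent.

Suppose $e=(i,j)$ is an arc. Revisiting a fiber costs at least two extra steps, and only one is available. So the walk goes directly from $w$ to a determined port vertex $v=(a_1,b_1)$. It then reaches the neighbor $v'=(a_2,b_2)$ of $w'$ in two or three steps, through $U_e\cup U_e'$.

*Weights of the routes.* There are two crossings of length two, each with turn weight $1$.

There are two crossings that visit $U_e$ and then $U_e'$, one for each value of $\mathsf c_e$. The first turn closes a triangle exactly when $\mathsf c_e=b_1+b_2$. The second closes a triangle exactly when $\mathsf c_e=a_1+a_2$. These conditions coincide if $y_w=y_{w'}$ and are complementary otherwise. The products of turn weights therefore sum to $q^2+1$ in the first case and to $2q$ in the second. The crossings that visit $U_e'$ first give the same sums.

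Vertices in $U_e\cup U_e'$ have degree six, and edges between $U_e$ and $U_e'$ lie in two triangles. By Eq. 1, the extra normalizer in a three-step crossing is $Z'=\alpha+3+2q$. Every other edge incident with $U_e\cup U_e'$ lies in exactly one triangle. All remaining factors in Eq. 2 are therefore the same for every route, arc, and choice of leaves.

The total probability is thus a common factor times
$$Z'+q^2+1\quad\text{if }y_w=y_{w'},\qquad\qquad Z'+2q\quad\text{otherwise}.$$
The same holds in the reverse direction, with its own common factor. So $M$ takes two values on these pairs, and their ratio is $e^\theta$.

Finally, a leaf has stationary probability at most $1/(4NK)$, so both values are at least $N(\log N)^{-O(1)}$. Truncation is therefore inactive, and $\lambda=\Theta(\log N)$. □

**Proof of Theorem 3.1(a).** We first bound the entries for which Lemma 3.3 gives no formula. Pairs of leaves at the same hub form a block-diagonal matrix of spectral norm $O(K\log N)$.

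Every ball of radius $T$ contains $O(\Delta^T)$ non-leaves and $O(K\Delta^T)$ leaves. The spectral norm is at most the geometric mean of the largest absolute row sum and column sum. Hence the blocks involving a non-leaf have norm $O(\sqrt K\Delta^T\log N)=O(K\log N)$.

Let $\mathbf 1$ be the indicator of the leaves. Lemma 3.3 and Eq. 7 now give
$$L=\frac{2\Delta}N\Big(\lambda\mathbf 1\mathbf 1^\top+\frac\theta2yy^\top\Big)+\mathcal E,\qquad\|\mathcal E\|_2=O\big(K\sqrt\Delta\,\log^{3/2}N\big)=o(K\Delta).$$
The vectors $\mathbf 1$ and $y$ are orthogonal, and both have squared norm $4NK$. The main term therefore has nonzero eigenvalues $8K\Delta\lambda$ and $4K\Delta\theta$. Since $q\neq1$, the constant $\theta$ is positive. Weyl's inequality gives the stated singular value gaps.

Let $x$ be the second unit singular vector of the symmetric matrix $L$. It is an eigenvector with simple eigenvalue $(4\theta+o(1))K\Delta$. By the Davis–Kahan theorem, $|x^\top y|=(1-o(1))\|y\|$.

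Each automorphism in our group commutes with $L$, so it maps $x$ to $\pm x$. It also maps $y$ to $\pm y$, and the two signs agree because $x^\top y\ne0$. By transitivity, $x_wy_w$ has the same nonzero value at every leaf. □

**Remark 2.** The degrees in such an example must grow. Fix $p,q,b$ and $T\ge2$, and suppose that $d_{\max}^T=o(\log n)$. Let $\widetilde L=\log\max(\widetilde M,1)$. Theorem 2.2(a) gives $\|L-\widetilde L\|_2=O(d_{\max}^T)=o(\log n)$.

At least half the vertices have $\pi_v\le2/n$. At each of them, two-step returns give $L_{vv}\ge(1-o(1))\log n$. Taking two such vertices at distance greater than $T$ shows that $\sigma_2(L)\ge(1-o(1))\log n$. Under the gaps in Theorem 3.1(a), the matrix form $\widetilde L$ would then recover the second singular vector up to error $o(1)$. Thus polylogarithmic degree is optimal for this phenomenon, up to the exponent.

## 4 RELATED WORK

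NetSMF [13] and SketchNE [19] accelerate the factorization of the first-order matrix of [12]. For node2vec, Meng and Masuda [11] analyze the chain on directed edges and find its stationary distribution when $q=1$. Barot et al. [3] prove community recovery results in that regime. For general parameters, the stationary distribution is known on household models [14] and on regular graphs [2]. The second part of Lemma 2.1 is a mild extension of the regular-graph formula. We know of no earlier lower bound for the matrix-form question, and no earlier approximation on all graphs with error quadratic in $q-1$.

The limits of matrix expressions have been studied in database theory and logic. Brijder et al. [4] show that their matrix language cannot detect a 4-clique, and Geerts [9] identifies its distinguishing power with that of the two-dimensional Weisfeiler–Leman test. These are the closest precedents: the word $\tau\tau$ describes a 4-clique with the edge between its endpoints removed. Lemma 2.4 is an instance of the link between that test and patterns of treewidth two [6].

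The Shrikhande graph is a standard hard instance for the test. The algebra in Lemma 3.2 is of the type studied in [7, 8], building on [5]. Our contribution is the matching pair of quantitative bounds, and the use of these gadgets to produce an isolated leading singular vector.

Tönshoff et al. [17] show that neural networks reading random walks, together with local adjacency information, can escape the Weisfeiler–Leman hierarchy. Theorem 3.1 needs only pairwise co-occurrence counts and an SVD. Seshadhri et al. [15] prove dimension lower bounds for generating triangle-rich graphs from dot products. Our bound instead separates two ways of embedding the same graph.

## 5 CONCLUSION

The third-order tensor in the node2vec formula of [12] cannot in general be replaced by vertex-by-vertex matrix operations, unless $q=1$ or $T\le2$. On compact parameter ranges, the best replacement has worst-case error of order $(T-2)_+(q-1)^2$. For fixed $T\ge5$ and $q\ne1$, a replacement can raise the dimension needed for classification from two to nearly linear. We leave open whether a comparable dimension gap occurs at $T=3$ or $T=4$, and how the optimal error behaves as $p$ or $q$ tends to zero or infinity.

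## APPENDIX

**Lemma 2.5 (restated).** *Some linear combination $\widetilde\varphi$ of separated words is positive on every walk and within a factor $\exp(C_1(r-2)_+\delta^2)$ of $\prod_i\omega_i$.*

**Proof.** For $r\le2$, the product itself works. Let $r\ge3$ and $\kappa=\min(\alpha,1)\ge\Lambda^{-2}$.

*Case 1: $|\delta|>\kappa/8$.* Take $\widetilde\varphi=\omega_1\prod_{i\ge2}(1+(\alpha-1)\rho_i)$. Each of its words has at most one $\tau$. The logarithmic error is at most
$$(r-2)|\log q|\le64\kappa^{-2}(\log\Lambda)(r-2)\delta^2.$$

*Case 2: $|\delta|\le\kappa/8$.* Write
$$\omega_i=\kappa+g_i+\delta\tau_i,\qquad g_i=1-\kappa+(\alpha-1)\rho_i\ge0.$$
Expand $\prod_i\omega_i$ using these three summands. Keep only the terms in which a factor $\kappa$ is chosen between any two chosen factors $\delta\tau$. Let $\widetilde\varphi$ be their sum. Expanding the $g_i$ shows that it is a combination of separated words.

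Fix a walk. Let $S_i$ be the sum of the kept terms for the first $i$ factors. Let $S_i'$ be the part of this sum in which some $\delta\tau$ is chosen with no later $\kappa$. Then $S_0=1$, $S_0'=0$, and
$$S_i=(\kappa+g_i)S_{i-1}+\delta\tau_i(S_{i-1}-S'_{i-1}),\qquad S'_i=g_iS'_{i-1}+\delta\tau_i(S_{i-1}-S'_{i-1}).$$
Put $z_i=S_i'/S_i$ and $\zeta=4|\delta|/\kappa\le1/2$. We show by induction that $S_i>0$ and $|z_i|\le\zeta$.

If $\tau_i=0$, then $S_i=\omega_iS_{i-1}$ and $z_i=z_{i-1}g_i/(\kappa+g_i)$, so the claim persists.

If $\tau_i=1$, then $\rho_i=0$ and $\omega_i=q$. With $\xi=\delta(1-z_{i-1})$, we have
$$S_i=(1+\xi)S_{i-1},\qquad z_i=\frac{(1-\kappa)z_{i-1}+\xi}{1+\xi}.$$
Here $|\xi|\le\frac38\kappa\zeta<1$, so $S_i>0$. Also $|\xi|(1+\zeta)\le\kappa\zeta$, which rearranges to $(1-\kappa)\zeta+|\xi|\le\zeta(1-|\xi|)$. This completes the induction.

The ratio $S_i/(\omega_iS_{i-1})$ is therefore either $1$ or $1-\delta z_{i-1}/q$. Since $q\ge7/8$,
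$$\Big|\frac{\delta z_{i-1}}q\Big|\le\frac{32\delta^2}{7\kappa}\le\frac1{14}.$$
The logarithm of the ratio thus has absolute value at most $5\delta^2/\kappa$. For $i=1$ the ratio is exactly one, because $z_0=0$. Summing over $i=2,\dots,r-1$ bounds the error by $5(r-2)\delta^2/\kappa$. □

**Lemma 2.6 (restated).** *For small enough $\eta=\eta(\gamma,\Lambda)$, with $T\ge1/\eta$, $m=\lfloor T/4\rfloor$, and $s=\lfloor\eta T\rfloor$, we have $\mathbb E[s-u]\le8\gamma s$.*

**Proof.** Constants $C_2,C_3,C_4$ below depend only on $\Lambda$. Since $\eta\le1/8$, we have $1\le s\le T/8\le m$.

*Defects.* A *defect* of an itinerary is one of the following:

- A layer with $k_i>2$. Its *cost* is $k_i-2$.
- A gap between consecutive layers that is crossed downward. Its cost is twice the number of downward crossings.

By Eq. 5, the total cost is at most $s$. There are at most $m+\ell+s\le T$ possible locations for defects.

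Suppose there are $e$ defects, of which $e_2$ cost at least two. Then $e_2\le s-e$. A defect of cost one is a layer with three horizontal steps. It is counted by $u$ unless it borders a defective gap, and at most $2e_2$ layers do so. Hence $u\ge e-3e_2$, which gives
$$s-u\le4(s-e).\tag{8}$$

*Weight of one itinerary.* Let $\iota_0$ be the unique itinerary without defects, and put $P_0=P^-(\iota_0)$. Call a layer *affected* if it is a defect or borders a defective gap. At most $s$ layers are affected.

An unaffected layer is entered and traversed exactly as in $\iota_0$. The itinerary $\iota_0$ makes at most three steps from each layer, and $\iota$ is at most $s$ steps longer. Thus $\iota$ makes at most $4s$ steps from affected layers.

In Eq. 2, assign the probability of each step to the layer in which that step starts, omitting the common normalizing constant of $X$. Each assigned factor lies between two positive constants. After summing over horizontal choices, unaffected layers contribute the same factors to $P^-(\iota)$ and $P_0$. The affected layers contribute a sum of between $1$ and $6^{4s}$ products, each with at most $4s$ factors. It follows that
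$$C_2^{-s}P_0\le P^-(\iota)\le C_2^sP_0.\tag{9}$$

*Counting itineraries.* Given its set of defects, an itinerary is determined by the ordered list of moves (up, down, or horizontal) made from each affected layer. With separators and padding, these lists form a word of length $5s$ over five symbols. So each defect set belongs to at most $5^{5s}$ itineraries.

The standard bound on binomial sums shows that there are at most $6^s(T/s)^{(1-\gamma)s}$ defect sets of size at most $(1-\gamma)s$. By Eq. 9, itineraries with $e\le(1-\gamma)s$ have total weight at most
$$C_3^s(T/s)^{(1-\gamma)s}P_0.$$
On the other hand, we may add one horizontal step to $\iota_0$ in each of any $s$ layers below $m$. These itineraries alone have total weight at least
$$\binom msC_2^{-s}P_0\ge\Big(\frac T{8s}\Big)^sC_2^{-s}P_0.$$
Dividing the two bounds,
$$\Pr\big(e\le(1-\gamma)s\big)\le(C_4\eta^\gamma)^s\le\gamma$$
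once $C_4\eta^\gamma\le\gamma$. Therefore $\mathbb E[s-e]\le2\gamma s$, and Eq. 8 completes the proof. □
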